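# A Short Proof of Posterior Consistency for Nonparametric Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Summary

We give an elementary, self-contained proof of the consistency theorem of Pillai, Wolpert and Clyde for nonparametric Poisson regression. One statistic, the total count plus a weighted number of zeros, separates the true mean function from all distant alternatives at once, so the parameter space need not be covered by small balls. The proof uses no metric entropy, truncation, Kullback–Leibler calculation or general consistency theorem. Under the original hypotheses it also gives more: the restriction to a sieve disappears, and the convergence is almost sure and exponentially fast.

**Key words:** Bayesian nonparametrics; Poisson regression; posterior consistency; sieves; zero counts.

## 1 Introduction

Pillai, Wolpert & Clyde (2007), taking up a conjecture of Ghosal & Roy (2006), gave a consistency theorem for Poisson regression with a prior that charges every uniform ball. Their argument follows the method of Schwartz (1965), in the form due to Choi & Schervish (2007). It builds a test for each alternative, then combines the tests using an entropy bound for a sieve of Hölder balls. Other results for this model, by Ghosal & van der Vaart (2007) and Chatterjee & Bhattacharya (2020), also rely on entropy bounds or sieves. Explicit tests can be avoided by bracketing (Barron et al., 1999) or by summing square roots of prior masses (Walker, 2004; Choi & Ramamoorthi, 2008), but these methods still need a covering of controlled size.

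Here we show that the Poisson model needs no covering. If $Y\sim\mathsf{Po}(\lambda)$, then
$$\mathbb E\big[Y+e^{\mu}\mathbf 1_{\{Y=0\}}\big]=\lambda+e^{\mu-\lambda},$$
a convex function of $\lambda$ with its unique minimum at $\lambda=\mu$. Errors of either sign raise this expectation, so they cannot cancel when we sum over the observations.

The ingredients have precedents. The weighted zero indicator appears in the score test for zero inflation of van den Broek (1995), and the excess of zeros in Poisson mixtures goes back at least to Feller (1943). We treat the numerator of Bayes' formula by Schwartz's interchange of integrals, and our last step is the Cauchy–Schwarz argument commonly used to bound a Hellinger affinity.

## 2 Main Result

The setting is that of Pillai et al. (2007). The covariates $X_1,X_2,\dots$ are fixed points of a compact set $\mathcal X\subset\mathbb R^d$. Write $C^\alpha(\mathcal X)$ for the Hölder space of order $\alpha$, with norm $\|\cdot\|_\alpha$, and $\|\cdot\|_*$ for the uniform norm. We need only two facts about this space: its members are bounded, and it is closed under adding constants. Given $\gamma>0$ and positive numbers $M_n$, put
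$$\Theta_\gamma\equiv\{\theta\in C^\alpha(\mathcal X):\theta\ge\gamma\},\qquad \Theta_\gamma^n\equiv\{\theta\in\Theta_\gamma:\|\theta\|_\alpha\le M_n\},$$
and let $B_r(\theta)\equiv\{\tilde\theta\in\Theta_\gamma:\|\tilde\theta-\theta\|_*<r\}$.

Under $\mathbb P_\theta$ the responses $Y_i\sim\mathsf{Po}\big(\theta(X_i)\big)$ are independent, so the first $n$ have mass function
$$p_\theta(y)=\prod_{i=1}^n e^{-\theta(X_i)}\frac{\theta(X_i)^{y_i}}{y_i!},\qquad y\in\mathbb Z_+^n.$$
Let $Q_n$ be the empirical distribution of $X_1,\dots,X_n$.

**Theorem 2.1.** *Suppose that a Borel prior $\Pi$ on $\Theta_\gamma$ gives positive mass to every ball $B_r(\theta)$, $\theta\in\Theta_\gamma$, $r>0$. Fix $\theta_0\in\Theta_\gamma$ and $\epsilon>0$, and let*
$$U_n^\epsilon\equiv\Big\{\theta\in\Theta_\gamma:\int_{\mathcal X}|\theta-\theta_0|\,dQ_n>\epsilon\Big\}.$$
*There are constants $C<\infty$ and $\delta>0$, not depending on the covariates, such that for all $n$*
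$$\mathbb E_{\theta_0}\,\Pi(U_n^\epsilon\mid Y_1,\dots,Y_n)\le Ce^{-n\delta}.\tag{1}$$
*Consequently $\Pi(U_n^\epsilon\mid Y_1,\dots,Y_n)\to0$ almost surely under $\mathbb P_{\theta_0}$.*

Theorem 2.1 of Pillai et al. asserts convergence in probability for the smaller sets $U_n^\epsilon\cap\Theta_\gamma^n$, with $M_n$ a small multiple of $n^{\alpha/d}$. It follows at once, for every choice of $\{M_n\}$.

*Proof.* Let $g(h)\equiv e^{-h}-1+h$, and define the positive constants
$$b\equiv e^{\|\theta_0\|_*},\qquad t\equiv\frac{g(\epsilon)}{2b},\qquad \delta\equiv\frac{t^2}{3(1+t)}.$$
The posterior probability to be bounded is
$$\pi_n(y)\equiv\frac{\int_{U_n^\epsilon}p_\theta(y)\,\Pi(d\theta)}{\int_{\Theta_\gamma}p_\theta(y)\,\Pi(d\theta)}.$$
We take the denominator first.

### 2.1 Positive prior probability

Center a ball slightly above the truth: $B\equiv B_{\delta/2}(\theta_0+\delta/2)$. By hypothesis $\Pi(B)>0$. Every $\theta\in B$ satisfies $\theta_0\le\theta\le\theta_0+\delta$, and hence $p_\theta(y)\ge e^{-n\delta}p_{\theta_0}(y)$ for all $y$. The denominator is thus at least $\Pi(B)e^{-n\delta}p_{\theta_0}(y)$, so
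$$\pi_n(y)\,p_{\theta_0}(y)\le\frac{e^{n\delta}}{\Pi(B)}\int_{U_n^\epsilon}p_\theta(y)\,\Pi(d\theta).\tag{2}$$

### 2.2 A separating statistic

Set
$$S\equiv\frac1b\sum_{i=1}^n\Big[Y_i+e^{\theta_0(X_i)}\mathbf 1_{\{Y_i=0\}}\Big],\qquad m\equiv\mathbb E_{\theta_0}S=\frac1b\sum_{i=1}^n\big[\theta_0(X_i)+1\big].$$
Since $1+x\le e^x$, we have $m\le n$.

The function $g$ is convex, and increasing on $[0,\infty)$. Also $g(h)\ge g(|h|)$, because $g(-h)-g(h)=2(\sinh h-h)\ge0$ for $h\ge0$. By Jensen's inequality, every $\theta\in U_n^\epsilon$ therefore satisfies
$$\mathbb E_\theta S-m=\frac nb\int g(\theta-\theta_0)\,dQ_n\ \ge\ \frac nb\,g\Big(\int|\theta-\theta_0|\,dQ_n\Big)\ \ge\ 2nt.\tag{3}$$

To use this gap we bound the generating function of $S$ by that of a Poisson variable with the same mean.

**Lemma 2.2.** *Let $Y\sim\mathsf{Po}(\lambda)$ and $T\equiv uY+v\mathbf 1_{\{Y=0\}}$, where $u,v\in[0,1]$. Then $\mathbb E\big[(1+s)^T\big]\le\exp(s\,\mathbb ET)$ for every $s>-1$.*

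The short calculation is in the Appendix. As $S$ is a sum of independent variables of this form,
$$\mathbb E_\theta\big[(1+s)^S\big]\le\exp(s\,\mathbb E_\theta S),\qquad\theta\in\Theta_\gamma,\ s>-1.\tag{4}$$

Multiply (2) by $(1+t)^{-S(y)}$ and sum over $y$. Using (4) with $s=-t/(1+t)$, and then (3), we get
$$\mathbb E_{\theta_0}\big[\pi_n(1+t)^{-S}\big]\le\frac{e^{n\delta}}{\Pi(B)}\int_{U_n^\epsilon}\mathbb E_\theta\big[(1+t)^{-S}\big]\,\Pi(d\theta)\le\frac1{\Pi(B)}\exp\Big(n\delta-\frac{t(m+2nt)}{1+t}\Big).$$
With $s=t$, (4) gives $\mathbb E_{\theta_0}[(1+t)^S]\le e^{tm}$. Since $\pi_n^2\le\pi_n$ and $m\le n$, the Cauchy–Schwarz inequality yields
$$\begin{aligned}
\big(\mathbb E_{\theta_0}\pi_n\big)^2&\le\mathbb E_{\theta_0}\big[(1+t)^S\big]\;\mathbb E_{\theta_0}\big[\pi_n(1+t)^{-S}\big]\\
&\le\frac1{\Pi(B)}\exp\Big(n\delta+\frac{t^2(m-2n)}{1+t}\Big)\le\frac{e^{-2n\delta}}{\Pi(B)}.
\end{aligned}$$
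This is (1), with $C=\Pi(B)^{-1/2}$. Finally, $\sum_n\pi_n$ has finite expectation, so $\pi_n\to0$ almost surely. ∎

**Remark 2.3.** *The proof uses only that $\theta_0$ is bounded and that $\Pi\{\theta_0\le\theta\le\theta_0+\delta\}>0$. Under these two conditions it applies to any family of non-negative functions on any set $\mathcal X$, provided the maps $\theta\mapsto\theta(X_i)$ are measurable. In particular, Theorem 2.1 holds with $\gamma=0$.*

**Remark 2.4.** *When $\gamma>0$, convergence in probability needs only that $\Pi$ charge the balls centered at $\theta_0$. Let $K\equiv\|\theta_0\|_*+1$ and $A_n\equiv\{\sum_{i\le n}Y_i\le nK\}$, so that $\mathbb P_{\theta_0}(A_n)\to1$ by Chebyshev's inequality. Choose $r\in(0,\gamma)$ with $e^{-r}(1-r/\gamma)^K\ge e^{-\delta}$. On $A_n$, every $\theta\in B_r(\theta_0)$ satisfies $p_\theta\ge e^{-n\delta}p_{\theta_0}$. Hence (2), and the rest of the proof, hold with $B_r(\theta_0)$ in place of $B$ and $\pi_n\mathbf 1_{A_n}$ in place of $\pi_n$.*

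## 3 An Example

To pass from the sieve to all of $\Theta_\gamma$, Pillai et al. (2007, Remark 2.4) assume that $\Pi(\Theta_\gamma\setminus\Theta_\gamma^n)$ is exponentially small. The following prior violates that assumption. Take $\mathcal X\equiv[-1,1]$ and let $J$ have any distribution on $\mathbb Z_+$ with unbounded support. Let $\beta_0,\beta_1,\dots$ be standard Cauchy variables, independent of each other and of $J$, and let $\Pi$ be the law of
$$\theta(x)\equiv\gamma+\exp\Big(\sum_{j=0}^J\beta_jx^j\Big).$$
Since $\|\theta\|_\alpha\ge\theta(0)>e^{\beta_0}$, the mass outside the sieve is at least $\mathbb P(\beta_0>\log M_n)$. This is of order $1/\log n$ when $M_n$ is a multiple of $n^{\alpha/d}$.

**Lemma 3.1.** *This prior charges every ball of $\Theta_\gamma$, so (1) holds at every $\theta_0\in\Theta_\gamma$.*

*Proof.* Let $\theta_1\in\Theta_\gamma$ and $r>0$. Applying the Weierstrass theorem to the continuous function $\log(\theta_1-\gamma+r/2)$ gives a polynomial $q$ with $\|\gamma+e^q-\theta_1\|_*<r$. Choose $k\ge\deg q$ with $\mathbb P(J=k)>0$. The vectors $(\beta_0,\dots,\beta_k)$ that produce a function in $B_r(\theta_1)$ form a non-empty open subset of $\mathbb R^{k+1}$, and such a set has positive probability. ∎

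## 4 Discussion

Inequality (3) does the work of the pairwise tests, the entropy bound and the union bound in the covering approach. The shifted ball in (2) replaces the Kullback–Leibler and variance conditions, and the law of large numbers behind them. We have not tried to optimize the exponent $\delta$, which is exponentially small in $\|\theta_0\|_*$.

The proof also avoids a gap in the July 2007 version of Pillai et al. The rejection region in their Lemma 2.2 lies inside $\{\sum_{i\le n}Y_i>n^2\epsilon\}$. By Markov's inequality its probability under a fixed alternative $\theta_1$ is at most $\|\theta_1\|_*/(n\epsilon)$, so the type II error bound stated there cannot hold. Theorem 2.1 shows that their conclusion is nevertheless correct.

It is known that a vector of Poisson means can be tested against unstructured alternatives (see, for example, Chhor & Carpentier, 2020). We know of no earlier use of this fact to remove the sieve in Poisson regression. The nearest analogue we know is due to Diaconis & Freedman (1998), who proved consistency in normal regression for a class of hierarchical priors with no decay condition on the model weights. For density estimation with certain Gaussian mixture priors, Bariletto & Walker (2026) remove the usual prior tail restrictions by a different method.

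The argument has no counterpart for binary responses. The mean of any function of a Bernoulli variable is affine in the success probability, so it cannot have a strict interior minimum. In that model, hierarchical priors with slowly decaying weights can indeed be inconsistent (Diaconis & Freedman, 1993).

## Appendix

*Proof of Lemma 2.2.* The variables $T$ and $uY$ differ only when $Y=0$, so the Poisson generating function gives
$$\begin{aligned}
\mathbb E\big[(1+s)^T\big]&=e^{\lambda[(1+s)^u-1]}+e^{-\lambda}\big[(1+s)^v-1\big]\\
&\le e^{su\lambda}+sve^{-\lambda}\ \le\ e^{su\lambda}\big(1+sve^{-\lambda}\big)\ \le\ e^{s(u\lambda+ve^{-\lambda})}=e^{s\,\mathbb ET}.
\end{aligned}$$
The first inequality is Bernoulli's, $(1+s)^w\le1+sw$ for $w\in[0,1]$. The second uses $s\le se^{su\lambda}$, which holds for either sign of $s$. The third is $1+x\le e^x$. ∎
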